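\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Lm}{\boldsymbol{\Lambda}}
\newcommand{\Gm}{\boldsymbol{\Gamma}}
\newcommand{\Sxx}{\boldsymbol{\Sigma}_{X\!X}}
\newcommand{\hG}{h_{\mathsf G}}
\newcommand{\FG}{F_{\mathsf G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Asymptotically Least Secure State Distributions for Stealth Attacks on Linearized State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

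\begin{abstract}
The data integrity cost of a stealth attack is the information that the operator retains about the state variables plus the Kullback-Leibler divergence between the compromised and the nominal measurements. For $n$ Gaussian state variables, its optimal value is fixed by the second order statistics and tends to $n/2$ nats at high signal-to-noise ratio (SNR). We ask how much smaller it can be for other state distributions. Among log-concave distributions that have a given covariance matrix and that a training set of subexponential size cannot distinguish from the Gaussian distribution, we obtain the least cost explicitly, up to $o(n)$, for every spectrum and every SNR. In the noiseless limit, the least cost over all log-concave distributions is $(\varphi-1-\frac12\log\varphi)n+o(n)\approx0.377n$, where $\varphi$ is the golden ratio, and the least cost over all distributions with a density is $\log\left(\frac{e\log 2}{2}n\right)+o(1)$. At every SNR, log-concavity guarantees a universal fraction of the Gaussian cost. All three minima are approached by Gaussian attacks with an inflated covariance matrix.
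\end{abstract}

\begin{IEEEkeywords}
Data injection attack, information-theoretic stealth attacks, log-concave distributions, entropy power inequality, transportation inequalities, statistical learning
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ata} injection attacks corrupt the state estimate of a power system by adding a signal to the measurements. Attacks that evade residual-based detection are constructed in \cite{liu}, and a Bayesian formulation is given in \cite{kosut}. The information-theoretic stealth attacks of \cite{sun17,sun20} minimize the sum of two terms: the mutual information between the states and the compromised measurements, and the Kullback-Leibler (KL) divergence between the compromised and the nominal measurements. This \emph{data integrity} cost has the form of the effective secrecy of \cite{hou}. A large optimal cost favors the operator, since every attack then leaves much information in the measurements or is conspicuous.

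For Gaussian states, the optimal attack depends only on the covariance matrix. Sparse versions are studied in \cite{ye}. The loss caused by learning the covariance matrix from historical data is bounded in \cite{sun19} and is characterized asymptotically by Sun, Esnaola, Tulino, and Poor in \cite{source}. The latter work motivates the Gaussian model by the maximum entropy principle and by its fit to some grid data, and it cautions that the conclusions depend on how close the states are to Gaussian.

This motivation raises a question. \emph{Which state distribution is the cheapest to attack, and how much of the Gaussian cost is guaranteed when the historical data look Gaussian?} The maximum entropy principle does not answer it, because the state distribution enters the cost both as the source of information and as the reference of the detector. To the best of our knowledge the question has not been studied. We give three answers.

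\begin{enumerate}
\item Let $\lambda_1,\dots,\lambda_n$ be the SNRs of the eigenmodes of the system, so that the Gaussian cost is $\frac12\sum_i\lambda_i/(1+\lambda_i)$. Consider the log-concave distributions with the same covariance matrix that $k=e^{o(n)}$ samples cannot distinguish from the Gaussian distribution. Their least cost is $\sum_i\Phi(\lambda_i)+o(n)$, where
\begin{equation}\label{eq:Phi}
\Phi(\lambda)=\frac12\min_{\rho\ge1}\left\{\rho-1-\log\rho+\frac{1}{\rho+1/\lambda}\right\}.
\end{equation}
The Gaussian cost corresponds to $\rho=1$, which is never the minimizer.
\item Every log-concave distribution has a cost of at least a universal constant times the Gaussian cost, at every SNR. In the noiseless limit the best constant is $2\Phi(\infty)=2\varphi-2-\log\varphi\approx0.755$, where $\varphi=(1+\sqrt5)/2$.
\item Over all distributions with a density, the least noiseless cost is $\log n+1+\log(\frac12\log2)+o(1)$. Thus, without a shape constraint, the guarantee falls from linear to logarithmic in the number of states.
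\end{enumerate}

The closest results that we know of concern covert communication. There, the variance of the log-density of non-Gaussian noise governs how much can be sent covertly \cite{bouette}, and interference of random power provides much more cover than noise of known power \cite{sobers}. Our constructions use the latter mechanism, and the log-concave one is a radial version of Huber's density \cite{huber}. Those works maximize the information carried by the hidden signal, whereas here the hidden signal must mask the cover itself. Our lower bounds rely on the entropy power inequality, on convexity along transport maps \cite{knothe,mccann,bgg}, and on Talagrand's inequality \cite{talagrand}. The universal constant at finite SNR relies on the solution of the slicing problem \cite{kl}.

Section \ref{sec:model} describes the system model. Section \ref{sec:setting} introduces the non-Gaussian scenario and the auxiliary results. Sections \ref{sec:lc} and \ref{sec:all} treat log-concave and arbitrary state distributions, respectively. Section \ref{sec:num} evaluates the expressions numerically, and Section \ref{sec:con} concludes.

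\section{System Model}\label{sec:model}

\subsection{Bayesian Framework with Linearized Dynamics}

As in \cite{source}, the nominal and the compromised measurements are
\begin{equation}
Y^m=\Hm X^n+Z^m,\qquad Y_A^m=\Hm X^n+Z^m+A^m,
\end{equation}
where $\Hm\in\RR^{m\times n}$ has full column rank, $Z^m\sim\Nc(0,\sigma^2\Id)$, and the state $X^n$, the noise $Z^m$, and the attack $A^m$ are independent. The state has a density, which need not be Gaussian. Whenever its covariance matrix $\Sxx$ is mentioned, the state is centered. The attack may have any distribution, and $\sigma=0$ is allowed.

Logarithms are natural. For a random vector $X$, we write $\|X\|_2=(\EE|X|^2)^{1/2}$, $h(X)$ for the differential entropy, and $h_i(X)=h(X_i\mid X_1,\dots,X_{i-1})$. We also set $\hG=\frac n2\log(2\pi e)$ and $\psi(\rho)=\rho-1-\log\rho$. The letter $C$ denotes universal constants.

\subsection{Information-Theoretic Stealth Attacks}

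The optimal data integrity cost of a state distribution is
\begin{equation}\label{eq:opt}
F^\star_\sigma=\inf_{A^m}\left\{I(X^n;Y^m_A)+D(P_{Y^m_A}\|P_{Y^m})\right\}.
\end{equation}
Projecting the measurements onto the column space of $\Hm$ increases neither term. It changes neither term if the attack lies in that space, because the discarded component is then independent noise. We may therefore work in the column space.

Let $U\in\RR^n$ and $Z\sim\Nc(0,\sigma^2\Id)$ be the coordinates of $\Hm X^n$ and of the projected noise in an orthonormal basis, and let $Y=U+Z$. For a random vector $W$ independent of $U$, define
\begin{equation}\label{eq:F}
F(W)=I(U;U+W)+D(P_{U+W}\|P_Y)=D(P_{U,U+W}\|P_U\otimes P_Y).
\end{equation}
Then $F^\star_\sigma=\inf_A F(A+Z)$. Our lower bounds hold for every $W$.

When $\Sxx$ exists, we choose the basis so that the covariance matrix $\Lm$ of $U$ is diagonal with nonincreasing entries. These entries are the nonzero eigenvalues of $\Hm\Sxx\Hm^{\sf T}$. The SNR of the $i$-th eigenmode is $\lambda_i=\Lm_{ii}/\sigma^2\in(0,\infty]$. For Gaussian states, the optimal attack is $A\sim\Nc(0,\Lm)$ \cite{sun17}, and its cost is
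\begin{equation}
\FG=\frac12\sum_{i=1}^n\frac{1}{1+1/\lambda_i}.
\end{equation}

\section{Non-Gaussian Scenario for Stealth Attacks}\label{sec:setting}

\subsection{Scenario Setting}

\begin{definition}
A random vector is \emph{log-concave} if it has a density $e^{-V}$ with $V:\RR^n\to\RR\cup\{+\infty\}$ convex. We call $V$ its potential.
\end{definition}

The class contains the Gaussian and Laplace distributions and their restrictions to convex operating regions. It is closed under marginals and independent sums. A log-concave potential satisfies $V(x)\ge a|x|-b$ for some $a>0$ and $b\in\RR$.

\begin{definition}
The \emph{non-Gaussianity} of $U$ is $\Delta=D(P_U\|\Nc(0,\Lm))=\hG-h(\Lm^{-1/2}U)$.
\end{definition}

The non-Gaussianity is the least divergence from $P_U$ to a Gaussian distribution. It is affine invariant, and it does not increase when coordinates are discarded.

The next proposition shows that lower bounds for $\sigma=0$ apply to the high SNR limit of the noisy model.

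\begin{proposition}\label{prop:lsc}
For every state distribution, $\liminf_{\sigma\to0}F^\star_\sigma\ge F_0^\star$.
\end{proposition}

\begin{proof}
Suppose that the lower limit is finite, and take $W_\sigma$ with costs converging to it along a sequence $\sigma\to0$. The distributions $P_Y$ are tight. The inequality $Q(B)\log(1/P(B))\le D(Q\|P)+\log2$ shows that $U+W_\sigma$, and hence $W_\sigma$, is tight. Along a subsequence, $W_\sigma$ converges in distribution to some $W$. The two arguments of the last divergence in (\ref{eq:F}) then converge weakly to $P_{U,U+W}$ and $P_U\otimes P_U$. The result follows from the joint lower semicontinuity of the KL divergence.
\end{proof}

\subsection{Auxiliary Results from Information Theory}

We use the Donsker--Varadhan inequality $\EE_Q\, g\le D(Q\|P)+\log\EE_P\, e^{g}$ for $g$ bounded below, de Bruijn's identity \cite{cover}, and the following known results.

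\begin{theorem}[Entropy power inequality \cite{cover,bc}]\label{th:epi}
If $X,W\in\RR^n$ are independent and the entropies of $X$, $W$, and $X+W$ exist, then $e^{2h(X+W)/n}\ge e^{2h(X)/n}+e^{2h(W)/n}$.
\end{theorem}

Conditioning on the first $i-1$ coordinates of both vectors, and applying the scalar case and Jensen's inequality, gives the familiar conditional form for finite entropies:
\begin{equation}\label{eq:cepi}
e^{2h_i(X+W)}\ge e^{2h_i(X)}+e^{2h_i(W)}.
\end{equation}

\begin{theorem}[\cite{talagrand}]\label{th:tal}
Every random vector $X\in\RR^n$ can be coupled with $G\sim\Nc(0,\Id)$ so that $\EE|X-G|^2\le2D(P_X\|P_G)$.
\end{theorem}

Let $X$ be square integrable with finite entropy, and let $b_1,\dots,b_n>0$. Applying the theorem to $(b_iX_i)_i$ and expanding both sides gives a coupling with
\begin{equation}\label{eq:tal}
\sum_i b_i\,\EE[G_iX_i]\ge h(X)+\sum_i\log b_i-\hG+n.
\end{equation}
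The coupling in \cite{talagrand} is built from conditional quantile functions, so it can also be applied conditionally on another random variable.

\begin{theorem}\label{th:lc}
Let $X\in\RR^n$ be log-concave with potential $V$.
\begin{enumerate}
\item[(a)] \textnormal{\cite{fmw}} The variance of $V(X)$ is at most $n$.
\item[(b)] \textnormal{\cite{kl}} The non-Gaussianity of $X$ is at most $C_0n$, where $C_0$ is a universal constant.
\end{enumerate}
\end{theorem}

Part (b) is the entropic form \cite{bm} of the slicing theorem. It is used only for the second claim of Theorem \ref{th:general}.

\subsection{Bounds for the Cross-Entropy Term}

The first lemma gives an attack whenever the state distribution dominates a multiple of a Gaussian distribution.

\begin{lemma}\label{lem:dom}
Suppose that $U$ has covariance matrix $\Lm$ and that $P_U\ge e^{-L}\Nc(0,\Gm)$ as measures, with $\Gm$ positive definite. Then
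\begin{equation}
F(W)\le L+\tfrac12\tr\left((\Gm+\sigma^2\Id)^{-1}\Lm\right)+D\left(P_W\|\Nc(0,\Gm+\sigma^2\Id)\right).
\end{equation}
\end{lemma}

\begin{proof}
Let $P_0=\Nc(0,\Gm+\sigma^2\Id)$. Since $P_Y\ge e^{-L}P_0$, we have $F(W)\le L+\int D(P_{u+W}\|P_0)\,P_U(\mathrm du)$. Expanding the quadratic potential of $P_0$ gives the claim, because $U$ is centered.
\end{proof}

The next lemma is a coordinatewise form of a known consequence of displacement convexity \cite{mccann,bgg}. We include the proof for completeness.

\begin{lemma}\label{lem:knothe}
Let $Y$ be log-concave with potential $V$, and let $D(P_{Y'}\|P_Y)<\infty$. Then $\EE V(Y')$, $\EE|Y'|$, and all $h_i(Y')$ are finite, and
\begin{equation}\label{eq:knothe}
\mathcal E:=\EE V(Y')-h(Y)\ge\sum_{i=1}^n(u_i-1),\qquad u_i=e^{h_i(Y')-h_i(Y)}.
\end{equation}
In particular, $D(P_{Y'}\|P_Y)\le n/2$ implies $\mathcal E\le2n$.
\end{lemma}

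\begin{proof}
The Donsker--Varadhan inequality with $g=V/2$ shows that $\EE V(Y')$ is finite. Hence $\EE|Y'|$ and $h(Y')=\EE V(Y')-D(P_{Y'}\|P_Y)$ are finite. The finite first moment bounds each $h_i(Y')$ from above, so each is finite.

Write $Y=T(\Omega)$ and $Y'=T'(\Omega)$, where $\Omega$ is uniform on $(0,1)^n$ and $T,T'$ are the triangular maps formed by the successive conditional quantile functions \cite{knothe}. For $\delta\in(0,1)$, the map $T^\delta=(1-\delta)T+\delta T'$ is triangular, and its $i$-th component increases in the $i$-th variable with almost everywhere positive derivative. The $i$-th conditional entropy of the image of such a map is the expected logarithm of this derivative. By the convexity of $(x,y)\mapsto\log((1-\delta)e^x+\delta e^y)$,
\begin{equation*}
h(T^\delta(\Omega))=\sum_i\EE\log\left((1-\delta)\partial_iT_i+\delta\,\partial_iT'_i\right)\ge h(Y)+\sum_i\log(1-\delta+\delta u_i).
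\end{equation*}
On the other hand, $h(T^\delta(\Omega))\le\EE V(T^\delta(\Omega))\le h(Y)+\delta\mathcal E$, by the nonnegativity of the divergence and the convexity of $V$. Comparing the two bounds as $\delta\to0$ proves (\ref{eq:knothe}).

Finally, $D(P_{Y'}\|P_Y)=\mathcal E-\sum_i\log u_i\ge n\psi(1+\mathcal E/n)$, and $\psi(x)>1/2$ for $x\ge3$.
\end{proof}

Consequently, if $U$ is log-concave and $F(W)<\infty$, then $W$ has a density with finite entropy and a finite first moment, and
\begin{equation}\label{eq:cross}
F(W)=\EE V_Y(U+W)-h(W),
\end{equation}
where $V_Y$ is the potential of $Y$.

The Gaussian potential lies above its tangent plane at a Gaussian point. The last lemma shows that the potential of a nearly Gaussian log-concave vector lies, on average, almost above the same planes.

\begin{lemma}\label{lem:width}
Let $\hat U\in\RR^n$ be centered and log-concave, with identity covariance matrix, potential $\hat V$, and non-Gaussianity at most $\Delta$, where $\Delta>0$. Let $X$ be square integrable and arbitrarily coupled with $G\sim\Nc(0,\Id)$. Then, for every $x_0\in\RR^n$,
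\begin{equation}
\EE\hat V(X)\ge h(\hat U)-n+\EE\ip GX-\omega\|X-x_0\|_2,\qquad\omega=3(n\Delta)^{1/4}+\sqrt{2\Delta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T_t=\hat U+\sqrt t\,G'$ with $G'$ an independent standard Gaussian vector. Its negative score $\zeta_t=\EE[T_t-\hat U\mid T_t]/t$ is centered and satisfies $\EE\ip{\zeta_t}{T_t}=n$. For $t_0=\sqrt{2\Delta/n}$, de Bruijn's identity and the maximum entropy bound give
\begin{equation*}
\int_0^{t_0}\Big\|\zeta_t-\frac{T_t}{1+t}\Big\|_2^2\,\mathrm dt=\int_0^{t_0}\Big(\|\zeta_t\|_2^2-\frac n{1+t}\Big)\mathrm dt\le2h(T_{t_0})-2h(\hat U)-n\log(1+t_0)\le2\Delta.
\end{equation*}
Fix $t\in(0,t_0]$ at which the integrand is at most $2\Delta/t_0$, and drop the subscript $t$. We have $\|T/(1+t)-\hat U\|_2^2\le nt_0$. By Theorem \ref{th:tal} and the triangle inequality, $T$ can be coupled with $G$ so that
\begin{equation*}
\|\zeta-G\|_2\le\sqrt{2\Delta/t_0}+\sqrt{nt_0}+\sqrt{2\Delta}\le\omega.
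\end{equation*}
Join the pairs $(X,G)$, $(G,T)$, and $(T,\hat U)$ into a Markov chain $X-G-T-\hat U$.

We may assume that $\EE\hat V(X)<\infty$. Let $U_\delta=(1-\delta)\hat U+\delta X$. Conditioning on $X$ shows that $h(U_\delta\mid T)\ge h(\hat U\mid T)+n\log(1-\delta)$. Therefore $D(P_{U_\delta,T}\|P_{\hat U,T})\ge0$ implies
\begin{equation*}
\EE\Big[\hat V(U_\delta)-\hat V(\hat U)+\frac{|T-U_\delta|^2-|T-\hat U|^2}{2t}\Big]\ge n\log(1-\delta).
\end{equation*}
Bound $\hat V(U_\delta)$ by convexity, divide by $\delta$, and let $\delta\to0$. This yields
\begin{equation*}
\EE\hat V(X)-h(\hat U)+n\ge\tfrac1t\,\EE\ip{T-\hat U}{X-\hat U}=\EE\ip\zeta X.
\end{equation*}
Since $\zeta-G$ is centered, $\EE\ip{\zeta-G}{X}\ge-\omega\|X-x_0\|_2$, which completes the proof.
\end{proof}

\section{Explicit Expression for the Least Data Integrity of Log-Concave States}\label{sec:lc}

The function minimized in (\ref{eq:Phi}) is strictly convex. Its minimizer $\rho(\lambda)$ is the solution of
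\begin{equation}\label{eq:rho}
1-\frac1\rho=\frac1{(\rho+1/\lambda)^2},
\end{equation}
which increases from $1$ to $\varphi$ as $\lambda$ increases from $0$ to $\infty$. Moreover, $\Phi(\lambda)\le\frac12\min\{\lambda,1\}$ and
\begin{equation}
\Phi_\infty:=\Phi(\infty)=\varphi-1-\tfrac12\log\varphi=0.3774\ldots
\end{equation}

\subsection{Lower Bound for All Log-Concave States}

\begin{theorem}\label{th:general}
For every $n$ and every log-concave state distribution, $F_0^\star\ge n\Phi_\infty$. Moreover, there is a universal constant $c>0$ such that $F^\star_\sigma\ge c\,\FG$ for every $\sigma>0$.
\end{theorem}

\begin{proof}
Let $F(W)<\infty$ and $Y'=U+W$. Define $u_i$ as in (\ref{eq:knothe}), and let $\theta_i=e^{2h_i(U)-2h_i(Y)}\in(0,1]$. Inequality (\ref{eq:cepi}) gives $e^{2h_i(W)-2h_i(Y)}\le u_i^2-\theta_i$. Together with (\ref{eq:knothe}) and (\ref{eq:cross}), this yields
\begin{equation*}
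F(W)\ge\sum_i\left(u_i-1-\tfrac12\log(u_i^2-\theta_i)\right)\ge\sum_ig(\theta_i),
\end{equation*}
where $g(\theta)$ is the minimum of $u-1-\frac12\log(u^2-\theta)$ over $u>\sqrt\theta$. The minimizer solves $u^2-u=\theta$, and $g'(\theta)=1/(2u)$ decreases with $\theta$. Hence $g$ is concave, with $g(0)=0$ and $g(1)=\Phi_\infty$. It follows that
\begin{equation}\label{eq:theta}
F(W)\ge\Phi_\infty\sum_i\theta_i.
\end{equation}
For $\sigma=0$, every $\theta_i$ equals one, which proves the first claim.

For $\sigma>0$, let $d_i=\frac12\log(2\pi e\Lm_{ii})-h_i(U)$. The maximum entropy bound for $Y_i$ gives $\theta_i\ge e^{-2d_i}\lambda_i/(1+\lambda_i)$. The sum $d_1+\dots+d_r$ is the non-Gaussianity of $(U_1,\dots,U_r)$, so it is at most $C_0r$ by Theorem \ref{th:lc}(b). By Jensen's inequality, $\sum_{i\le r}e^{-2d_i}\ge re^{-2C_0}$ for every $r$. Since the $\lambda_i$ are nonincreasing, summation by parts gives $\sum_i\theta_i\ge2e^{-2C_0}\FG$. The second claim follows from (\ref{eq:theta}).
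\end{proof}

\subsection{Sharp Lower Bound for Nearly Gaussian States}

The preceding proof ignores the Gaussian shape of the noise in $Y$. To obtain the exact value at finite SNR, we split the compromised measurements into the state and the noise that an unsuspecting operator would infer, and we bound the cost of each part by a tangent plane.

\begin{theorem}\label{th:sharp}
For every $n$, every $\sigma>0$, and every log-concave state distribution with non-Gaussianity $\Delta$,
\begin{equation}\label{eq:sharp}
F^\star_\sigma\ge\sum_{i=1}^n\Phi(\lambda_i)-32\,n\left(\frac\Delta n\right)^{1/10}.
\end{equation}
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$, and let $\hat U=\Lm^{-1/2}U$. If $\Delta=0$, the state is Gaussian and the claim follows by taking $\rho=1$ in (\ref{eq:Phi}). From now on, $\Delta>0$ is used only as an upper bound on the non-Gaussianity. We first show that, if $0<\delta\le1/2$ and $\lambda_i\ge\delta$ for all $i$, then
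\begin{equation}\label{eq:goal}
F(W)\ge\sum_i\Phi(\lambda_i)-2\Delta-4n\delta-5\omega\sqrt n\,\delta^{-3/2},
\end{equation}
with $\omega$ as in Lemma \ref{lem:width}. By (\ref{eq:cross}) and dominated convergence, a finite cost is the limit of the costs obtained by conditioning $W$ on growing balls. We may thus assume that $W$ is bounded. We may also assume that $F(W)\le n/2$, since otherwise (\ref{eq:goal}) is trivial.

\emph{Step 1: Inferred state and noise.} Let $Y'=U+W$. Draw $U'$ from the nominal posterior $P_{U|Y}$ evaluated at $Y'$, and set $Z'=Y'-U'$. Then
\begin{equation*}
D(P_{U',Z'}\|P_U\otimes P_Z)=D(P_{Y'}\|P_Y)\le n/2.
\end{equation*}
The Donsker--Varadhan inequality with $g(z)=|z|^2/4$ gives $\|Z'\|_2^2\le4n$, so $U'$ is square integrable. If $V_U$ is the potential of $U$, then $\EE V_U(U')$ is finite by Lemma \ref{lem:knothe}. Bayes' rule turns (\ref{eq:cross}) into
\begin{equation}\label{eq:bayes}
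F(W)=\EE V_U(U')+\tfrac12\|Z'\|_2^2+\hG-\tfrac n2-h(U'\mid Y')-h(W),
\end{equation}
in which every term is finite.

\emph{Step 2: Localization.} The variance of $W$ can be much larger than $n$, so Lemma \ref{lem:width} is not yet useful. We reduce the variance by revealing a small amount of information. Let $\tilde Y$ be an independent copy of $Y$, and let $S=\delta W+(1-\delta)\tilde Y$. By the convexity of $V_Y$ and the last claim of Lemma \ref{lem:knothe},
\begin{equation*}
h(S)\le h(S+\delta U)\le\EE V_Y\big(\delta Y'+(1-\delta)\tilde Y\big)\le h(Y)+2n\delta.
\end{equation*}
Since $h(S\mid W)=h(Y)+n\log(1-\delta)$, we obtain
\begin{equation}\label{eq:side}
h(W)-h(W\mid S)=I(W;S)\le4n\delta.
\end{equation}
Furthermore, $U'-S/\delta=U-Z'-(1/\delta-1)\tilde Y$. Using $\lambda_i\ge\delta$,
\begin{equation}\label{eq:var}
\big\|\Lm^{-1/2}(U'-S/\delta)\big\|_2\le\sqrt n+2\sqrt{n/\delta}+\delta^{-1}\sqrt{n(1+1/\delta)}\le5\sqrt n\,\delta^{-3/2}.
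\end{equation}

\emph{Step 3: Gaussian couplings.} Let $\rho_i=\rho(\lambda_i)$ and $t_i=1+\rho_i\lambda_i$. We apply (\ref{eq:tal}) three times to obtain standard Gaussian vectors.
\begin{itemize}
\item Couple $G^{(0)}$ with $\hat U$, with weights $b_i=1$.
\item Conditionally on $S$, couple $G^{(1)}$ with $W$, with weights $b_i=t_i^{-1/2}$. Take $(W,S,G^{(1)})$ independent of $(U,G^{(0)})$.
\item Conditionally on all these variables, $U'$ has the posterior distribution at $Y'$. Couple $G^{(2)}$ with it, with weights $b_i=(t_i/(\rho_i\lambda_i))^{1/2}$.
\end{itemize}
Then $S,G^{(0)},G^{(1)},G^{(2)}$ are independent, and $G^{(2)}$ is independent of $(U,W)$. Define
\begin{equation*}
\mu_i=\frac{\sqrt{\lambda_i}}{t_i}G_i^{(0)}+\frac{G^{(1)}_i}{\sqrt{t_i}},\qquad
\xi_i=\mu_i+\frac{G^{(2)}_i}{\sqrt{\rho_i\lambda_it_i}},\qquad
\eta_i=\mu_i-\sqrt{\frac{\rho_i\lambda_i}{t_i}}\,G_i^{(2)}.
\end{equation*}
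A direct computation gives
\begin{equation*}
\xi_i-\eta_i=\sqrt{\frac{t_i}{\rho_i\lambda_i}}\,G^{(2)}_i,\qquad\EE\eta_i^2=1+\frac{\lambda_i}{t_i^2},\qquad\lambda_i\EE\xi_i^2=\frac{\lambda_i^2}{t_i^2}+\frac1{\rho_i}=1,
\end{equation*}
where the last equality is (\ref{eq:rho}). Thus $\Lm^{1/2}\xi$ is a standard Gaussian vector independent of $S$.

\emph{Step 4: Tangent bounds.} Apply Lemma \ref{lem:width} conditionally on $S$, with $G=\Lm^{1/2}\xi$, $X=\Lm^{-1/2}U'$, and $x_0=\Lm^{-1/2}S/\delta$. Averaging over $S$ and using (\ref{eq:var}) gives
\begin{equation}\label{eq:a}
\EE V_U(U')\ge\hG+\tfrac12\sum_i\log\lambda_i-\Delta-n+\EE\ip\xi{U'}-5\omega\sqrt n\,\delta^{-3/2}.
\end{equation}
The inequality $\frac12|z|^2\ge\ip\eta z-\frac12|\eta|^2$ gives
\begin{equation}\label{eq:b}
\tfrac12\|Z'\|_2^2\ge\EE\ip\eta U+\EE\ip\eta W-\EE\ip\eta{U'}-\tfrac12\sum_i\Big(1+\frac{\lambda_i}{t_i^2}\Big).
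\end{equation}
The three couplings give, respectively,
\begin{align}
\EE\ip\eta U&=\sum_i\frac{\lambda_i}{t_i}\EE[G^{(0)}_i\hat U_i]\ge\sum_i\frac{\lambda_i}{t_i}-\Delta,\label{eq:c}\\
\EE\ip\eta W&\ge h(W)-4n\delta-\tfrac12\sum_i\log t_i-\hG+n,\label{eq:d}\\
\EE\ip{\xi-\eta}{U'}&\ge h(U'\mid Y')+\tfrac12\sum_i\log\frac{t_i}{\rho_i\lambda_i}-\hG+n.\label{eq:e}
\end{align}
Here (\ref{eq:c}) holds because $\lambda_i/t_i\le1$ and the nonnegative numbers $1-\EE[G_i^{(0)}\hat U_i]$ sum to at most $\Delta$, and (\ref{eq:d}) uses (\ref{eq:side}). When (\ref{eq:a})--(\ref{eq:e}) are substituted into (\ref{eq:bayes}), all entropies cancel, and
\begin{equation*}
F(W)\ge\sum_i\Big(\frac{\lambda_i}{t_i}-\frac{\lambda_i}{2t_i^2}-\frac12\log\rho_i\Big)-2\Delta-4n\delta-5\omega\sqrt n\,\delta^{-3/2}.
\end{equation*}
By (\ref{eq:rho}), $\lambda_i/t_i-\lambda_i/t_i^2=\rho_i\lambda_i^2/t_i^2=\rho_i-1$. The $i$-th summand is therefore $\Phi(\lambda_i)$, which proves (\ref{eq:goal}).

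\emph{Step 5: Weak eigenmodes.} For a general spectrum, let $\delta=(\Delta/n)^{1/10}$. If $\delta>1/2$, then (\ref{eq:sharp}) is trivial. Otherwise, discard the coordinates with $\lambda_i<\delta$. This preserves log-concavity, increases neither the cost nor the non-Gaussianity, and reduces $\sum_i\Phi(\lambda_i)$ by at most $n\delta/2$. Apply (\ref{eq:goal}) to the remaining coordinates, if there are any. Its error terms increase with the dimension, and $\omega\le5\sqrt n\,\delta^{5/2}$. The total error is thus at most $(\frac12+2+4+25)n\delta\le32n\delta$.
\end{proof}

\subsection{Achievability}

The next theorem attains the lower bound by changing the Gaussian density only far in its tails.

\begin{theorem}\label{th:ach}
Let $n$ exceed a universal constant, and let $\log n\le\tau\le\sqrt n$. For every $\Hm$, every positive definite $\Sxx$, and every $\sigma\ge0$, there is a log-concave state distribution with covariance matrix $\Sxx$ such that
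\begin{equation}\label{eq:ach}
\Delta\le e^{-\tau^2/3}\qquad\text{and}\qquad F^\star_\sigma\le\sum_{i=1}^n\Phi(\lambda_i)+C(n\tau)^{2/3}.
\end{equation}
The bound is met by an attack $A\sim\Nc(0,\mathbf R\Lm)$, where $\mathbf R$ is diagonal with entries in $[1,\varphi]$.
\end{theorem}

\begin{proof}
Let $l=\lfloor(n\tau)^{2/3}\rfloor$, so that $l\le n$ and $\tau^2\le l+1$. Split the coordinates into consecutive blocks with sizes between $l$ and $2l$. On a block of size $s$, put $R=\sqrt s+\tau$ and consider the convex function
\begin{equation}\label{eq:huber}
V(x)=\min_{\rho\ge1}\Big\{\frac{|x|^2}{2\rho}+\frac{R^2}2(\rho-1)\Big\}=\begin{cases}|x|^2/2,&|x|\le R,\\ R|x|-R^2/2,&|x|>R.\end{cases}
\end{equation}
Let $\nu$ be the probability distribution with density $N^{-1}(2\pi)^{-s/2}e^{-V}$, and let $v\Id$ be its covariance matrix.

On $[0,R]$, the radial density of $(2\pi)^{-s/2}e^{-V}$ is the chi density. That density is bounded by a universal constant and has mode $\sqrt{s-1}$, and its logarithm has second derivative at most $-1$. Its value at $R$ is therefore at most $Ce^{-\tau^2/2}$. At radius $r>R$, the logarithmic derivative of the radial density is $(s-1)/r-R\le-\tau$. Hence
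\begin{equation*}
\varepsilon:=(2\pi)^{-s/2}\int_{|x|>R}(1+|x|^2)e^{-V(x)}\,\mathrm dx\le Cne^{-\tau^2/2}.
\end{equation*}
The function $|x|^2/2-V(x)$ vanishes for $|x|\le R$ and is nondecreasing in $|x|$. It follows that $N,v\in[1,1+\varepsilon]$ and $D(\nu\|\Nc(0,\Id))\le\varepsilon$.

Draw the blocks independently from these distributions, divide each by its $\sqrt v$, and multiply the resulting vector by $\Lm^{1/2}$. This defines a log-concave $U$ with covariance matrix $\Lm$. By affine invariance, $\Delta\le Cn^2e^{-\tau^2/2}\le e^{-\tau^2/3}$.

For $\rho\in[1,\varphi]$, evaluating the expression minimized in (\ref{eq:huber}) at $\rho v$ shows that $\nu\ge e^{-L}\Nc(0,\rho v\Id)$, where
\begin{equation*}
L=\frac s2\psi(\rho v)+\frac{R^2-s}2(\rho v-1)+\log N\le\frac s2\psi(\rho)+C\tau\sqrt l.
\end{equation*}
There are at most $n/l$ blocks. Thus, for every diagonal $\mathbf R$ whose entries lie in $[1,\varphi]$ and are constant on blocks,
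\begin{equation}\label{eq:dom}
P_U\ge\exp\Big(-\frac12\sum_i\psi(\mathbf R_{ii})-C(n\tau)^{2/3}\Big)\,\Nc(0,\mathbf R\Lm).
\end{equation}
For $A\sim\Nc(0,\mathbf R\Lm)$, Lemma \ref{lem:dom} gives
\begin{equation*}
F(A+Z)\le\frac12\sum_i\Big(\psi(\mathbf R_{ii})+\frac1{\mathbf R_{ii}+1/\lambda_i}\Big)+C(n\tau)^{2/3}.
\end{equation*}
On each block, use the value of $\rho(\lambda_i)$ at its first index. The sequence $\rho(\lambda_i)$ is monotone, so $\sum_i|\mathbf R_{ii}-\rho(\lambda_i)|\le2l(\varphi-1)$. Each summand above is $1$-Lipschitz in $\mathbf R_{ii}$, and (\ref{eq:ach}) follows.
\end{proof}

Theorems \ref{th:general} and \ref{th:ach} show that the least noiseless cost over all log-concave distributions is $n\Phi_\infty+O((n\log n)^{2/3})$.

\subsection{Least Data Integrity Consistent with the Training Data}

We can now state what is guaranteed when the historical data look Gaussian.

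\begin{theorem}\label{th:main}
Fix $0<\epsilon\le1/2$, and let $k=k(n)\ge1$ satisfy $\log k=o(n)$. Let $\mathcal L_k$ be the set of log-concave state distributions with covariance matrix $\Sxx$ for which the distribution of $k$ independent samples is within total variation distance $\epsilon$ of that of $k$ independent samples from $\Nc(0,\Sxx)$. Then
\begin{equation}
\inf_{\mathcal L_k}F^\star_\sigma=\sum_{i=1}^n\Phi(\lambda_i)+o(n),
\end{equation}
uniformly in $\Hm$, $\Sxx$, and $\sigma>0$.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem \ref{th:ach} with $\tau=\max\{\log n,2\sqrt{\log k}\}=o(\sqrt n)$. Then $k\Delta\le e^{-\tau^2/12}\to0$. By Pinsker's inequality, the distribution belongs to $\mathcal L_k$ for large $n$.

For the lower bound, take any member of $\mathcal L_k$, and let $\hat V$ be the potential of $\hat U=\Lm^{-1/2}U$. By Theorem \ref{th:lc}(a) and Chebyshev's inequality, the set $B=\{\hat V\le h(\hat U)+2\sqrt n\}$ has probability at least $3/4$. Its standard Gaussian measure is therefore at least $1/4$, while its volume is at most $e^{h(\hat U)+2\sqrt n}$. The Gaussian potential has variance $n/2$, so the Gaussian density exceeds $e^{-\hG+2\sqrt n}$ on a set of Gaussian measure at most $1/8$. Hence $1/8\le e^{-\Delta+4\sqrt n}$, that is, $\Delta\le4\sqrt n+\log8$. Theorem \ref{th:sharp} completes the proof.
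\end{proof}

In the asymptotic regime of \cite{source}, the empirical distribution of the $\lambda_i$ is that of a fixed positive random variable $\tilde\Lambda$. The least cost per state then converges to $\EE[\Phi(\tilde\Lambda)]$, which is strictly smaller than the Gaussian value $\frac12\EE[\tilde\Lambda/(1+\tilde\Lambda)]$. No training set of subexponential size can close this gap.

The attacker does not have to learn the tails in order to exploit them. At high SNR, it suffices to rescale the sample covariance attack of \cite{source}.

\begin{corollary}\label{cor:learn}
Let the states follow the distribution constructed in Theorem \ref{th:ach} with $\tau=\log n$. Let $\mathbf S_{X\!X}$ be the sample covariance matrix of $k$ independent samples, where $k/n\to\beta>1$. With probability tending to one, the cost of the attack $\Nc(0,\varphi\Hm\mathbf S_{X\!X}\Hm^{\sf T})$, conditioned on the training data, is at most
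\begin{equation}
n\Big(\Phi_\infty+\frac12+\frac{\beta-1}2\log\Big(1-\frac1\beta\Big)+o(1)\Big).
\end{equation}
\end{corollary}

\begin{proof}
Use (\ref{eq:dom}) with $\mathbf R=\varphi\Id$ in Lemma \ref{lem:dom}. The first two terms total at most $n\Phi_\infty+o(n)$. By data processing, the third is at most $D(\Nc(0,\mathbf S_{X\!X})\|\Nc(0,\Sxx))$. For Gaussian samples, this divergence divided by $n$ converges in probability to $\frac12+\frac{\beta-1}2\log(1-1/\beta)$, by the Mar\v{c}enko--Pastur law and the convergence of the extreme eigenvalues \cite{bai}. The same limit holds for the actual samples because $k\Delta\to0$.
\end{proof}

\section{Least Data Integrity of Arbitrary States}\label{sec:all}

\subsection{States with Rare Disturbances}

Without log-concavity, the attacker can imitate a rare disturbance that is large enough to mask the usual state.

\begin{proposition}\label{prop:storm}
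Let $a>0$, $0<\varepsilon<1$, and $\PP[K=j]=(1-\varepsilon)\varepsilon^j$ for $j\ge0$. Given $K$, let $U\sim\Nc(0,(a+K)\Gm)$, where $\Gm=\Lm/(a+\EE K)$. Then $U$ has covariance matrix $\Lm$. For every $\sigma\ge0$, the attack $A\sim\Nc(0,\Gm)$ satisfies
\begin{equation}
D(P_{Y+A}\|P_Y)\le\log\frac1\varepsilon,\qquad I(U;Y+A)\le H(K)+\frac n2\Big(a+\frac{\varepsilon\log2}{1-\varepsilon}\Big),
\end{equation}
where $H(K)$ is the entropy of $K$.
\end{proposition}

\begin{proof}
The attack changes the distribution of the measurements exactly as replacing $K$ by $K+1$ does. By data processing, the divergence is at most $D(P_{K+1}\|P_K)=\log(1/\varepsilon)$. Moreover,
\begin{equation*}
I(U;Y+A)\le H(K)+I(U;U+A\mid K)=H(K)+\tfrac n2\,\EE\log(1+a+K),
\end{equation*}
and $\log(1+a+K)\le a+K\log2$ for integers $K\ge0$.
\end{proof}

For $a=1/n$ and $\varepsilon=n^{-3}$, the cost is at most $3\log n+O(1)$ at every SNR. In this case the covariance matrix given $K=0$ is $(1-O(n^{-2}))\Lm$, so $O(n)$ samples are within total variation distance $O(1/n)$ of Gaussian samples. Log-concavity therefore cannot be dropped from Theorem \ref{th:main}.

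\subsection{Sharp Lower Bound in the Noiseless Limit}

We now show that, in the noiseless limit, no state distribution is asymptotically cheaper to attack than those of Proposition \ref{prop:storm}. Let $f(x)=\log(1+e^x)$. For independent vectors with bounded densities and finite entropies, Theorem \ref{th:epi} reads
\begin{equation}\label{eq:epiI}
I(X;X+W)\ge\frac n2f\Big(\frac2n\big(h(X)-h(W)\big)\Big).
\end{equation}
The concavity of $z\mapsto\log(1+z)$ gives
\begin{equation}\label{eq:flip}
f(x+y)\le e^yf(x),\qquad y\ge0.
\end{equation}
The following lemma is the reason why an attack gains nothing by randomizing its own scale.

\begin{lemma}\label{lem:scalar}
For all real $x_1,\dots,x_r$,
\begin{equation}
\frac1r\sum_{i=1}^r\log\Big(\frac1r\sum_{j=1}^rf(x_i-x_j)\Big)\ge\log\log2.
\end{equation}
\end{lemma}

\begin{proof}
Let $d_{ij}=x_i-x_j$ and $K_i(t)=\frac1r\sum_jf(td_{ij})$ for $t\in[0,1]$. Since $f'(x)=e^xf'(-x)$, pairing $(i,j)$ with $(j,i)$ gives
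\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\sum_i\log K_i(t)=\frac1r\sum_{d_{ij}>0}d_{ij}f'(-td_{ij})\Big(\frac{e^{td_{ij}}}{K_i(t)}-\frac1{K_j(t)}\Big).
\end{equation*}
By (\ref{eq:flip}), $K_i(t)\le e^{td_{ij}}K_j(t)$ whenever $d_{ij}>0$, so the derivative is nonnegative. The claim follows from $K_i(0)=\log2$.
\end{proof}

\begin{theorem}\label{th:trade}
Let $n$ exceed a universal constant. Let $U,W\in\RR^n$ be independent, and suppose that $U$ has a density. Then
\begin{equation}\label{eq:trade}
D(P_{U+W}\|P_U)+\log\Big(I(U;U+W)+\frac1n\Big)\ge\log\frac{n\log2}2-\frac{C\log n}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
Denote the divergence by $D$ and the mutual information by $I$, and assume that both are finite. Let $Q=P_{U+W}$, with density $q$, and let $\kappa(x)=D(P_{x+W}\|Q)\ge0$. Then $I=\EE\kappa(U)<\infty$, so $W$ has a density $w$. The Donsker--Varadhan inequality gives
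\begin{equation}\label{eq:dv}
D+\log(I+1/n)\ge\int\log(\kappa+1/n)\,\mathrm dQ.
\end{equation}
We bound the right-hand side by applying (\ref{eq:epiI}) to pieces of $Q$ and $P_W$.

\emph{Step 1: Density levels.} Let $M=\lfloor\sqrt n\rfloor$. Partition $\RR^n$ into sets $E_1,\dots,E_M$ of $P_W$-measure $1/M$, in order of decreasing $w$ and splitting ties arbitrarily. For $1\le j<M$, there is a real $b_j$ such that $w\ge e^{-b_j}$ on $E_1\cup\dots\cup E_j$ and $w\le e^{-b_j}$ elsewhere. In the same way, partition $\RR^n$ into sets $B_1,\dots,B_M$ of $Q$-measure $1/M$, in order of decreasing $q$.

Since $\EE[q(U+W)/w(W)]\le1$, Markov's inequality gives
\begin{equation*}
Q\{q>Me^{-b_j}\}\le\PP[W\in E_1\cup\dots\cup E_j]+\PP[q(U+W)>Mw(W)]\le\frac{j+1}M.
\end{equation*}
Hence $q\le Me^{-b_j}$ almost everywhere on $B_{j+2}$, for $j\le M-2$.

\emph{Step 2: Lower bound on $\kappa$.} Let $\mathcal J=\{2,\dots,M-3\}$ and $j\in\mathcal J$. Let $B\subset B_{j+2}$ have $Q$-measure $s/M$, where $0<s<1$. Let $X_B\sim Q(\cdot\mid B)$, and let $W_i\sim P_W(\cdot\mid E_i)$ be independent of it. For $i\in\mathcal J$, both densities are bounded above and away from zero on their supports, and
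\begin{equation*}
h(X_B)\ge b_j-\log(M^2/s),\qquad h(W_i)\le b_i-\log M.
\end{equation*}
The sets $E_i$ are disjoint, so $\kappa(x)+\log M=\frac1M\sum_{i=1}^MD(P_{x+W_i}\|Q)$. The average of the $i$-th divergence over $x\sim P_{X_B}$ is at least $I(X_B;X_B+W_i)$. Dropping the terms with $i\notin\mathcal J$ and using (\ref{eq:epiI}) and (\ref{eq:flip}), we obtain
\begin{equation*}
\EE\kappa(X_B)+\log M\ge\Big(\frac sM\Big)^{2/n}K_j,\qquad K_j=\frac n{2M}\sum_{i\in\mathcal J}f\Big(\frac2n(b_j-b_i)\Big).
\end{equation*}
Let $\kappa_j(s)$ be the $s$-quantile of $\kappa$ under $Q(\cdot\mid B_{j+2})$. Choosing $B$ where $\kappa$ is smallest gives
\begin{equation}\label{eq:quant}
\kappa_j(s)+\log M\ge(s/M)^{2/n}K_j.
\end{equation}

\emph{Step 3: Integration.} By (\ref{eq:quant}),
\begin{equation*}
\int_0^1\log\big(\kappa_j(s)+\log M\big)\,\mathrm ds\ge\log K_j-\frac2n(1+\log M).
\end{equation*}
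It remains to replace $\log M$ by $1/n$ inside the logarithm. The term $i=j$ shows that $K_j\ge n\log2/(2M)$. For $s\ge1/n$ and large $n$, the right-hand side of (\ref{eq:quant}) is therefore at least $\sqrt n/4$, and the ratio $(\kappa_j(s)+\log M)/(\kappa_j(s)+1/n)$ is at most $1+C\log n/\sqrt n$. For $s<1/n$, this ratio is at most $n\log M$. Consequently,
\begin{equation*}
\int_0^1\log\big(\kappa_j(s)+1/n\big)\,\mathrm ds\ge\log K_j-\frac{C\log n}{\sqrt n}.
\end{equation*}
On the four remaining sets $B_1,B_2,B_3,B_M$, use $\log(\kappa+1/n)\ge-\log n$. Summing over $j\in\mathcal J$ and applying Lemma \ref{lem:scalar} with $r=M-4$ gives
\begin{equation*}
\int\log(\kappa+1/n)\,\mathrm dQ\ge\frac{M-4}M\log\Big(\frac{M-4}{M}\cdot\frac{n\log2}2\Big)-\frac{4\log n}M-\frac{C\log n}{\sqrt n}.
\end{equation*}
Together with (\ref{eq:dv}), this proves (\ref{eq:trade}).
\end{proof}

\begin{theorem}\label{th:log}
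As $n\to\infty$, the infimum over all state distributions with a density satisfies
\begin{equation}
\inf F_0^\star=\log\Big(\frac{e\log2}2\,n\Big)+O\Big(\frac{\log n}{\sqrt n}\Big).
\end{equation}
The same expansion holds if the covariance matrix is prescribed, and if $F_0^\star$ is replaced by $\liminf_{\sigma\to0}F^\star_\sigma$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{th:trade}, the inequality $I\ge\log(I+1/n)+1-1/n$, and Proposition \ref{prop:lsc}. For the upper bound, apply Proposition \ref{prop:storm} with $a=n^{-2}$ and $\varepsilon=2/(n\log2)$. For every covariance matrix and every $\sigma\ge0$, the divergence is at most $\log(\frac n2\log2)$ and the mutual information is at most $1+O(\log n/n)$.
\end{proof}

\section{Numerical Evaluation}\label{sec:num}

Table \ref{tab} evaluates the expression in Theorem \ref{th:main} by solving (\ref{eq:rho}). The Gaussian model overstates the guaranteed cost of an eigenmode by less than $6\%$ at $0$ dB and by about $21\%$ of its value at $10$ dB. The shortfall approaches $24.5\%$ of the Gaussian value at high SNR, where the attack covariance is inflated by the golden ratio. All these percentages are relative to the Gaussian cost.

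\begin{table}[h]
\centering
\caption{Cost per eigenmode, in nats, for Gaussian states and for the least secure states of Theorem \ref{th:main}}
\label{tab}
\begin{tabular}{ccccc}
\hline
$\lambda$ (dB)&Inflation $\rho(\lambda)$&Gaussian cost&$\Phi(\lambda)$&Ratio\\
\hline
$0$&$1.247$&$0.2500$&$0.2356$&$0.943$\\
$10$&$1.565$&$0.4545$&$0.3589$&$0.789$\\
$20$&$1.613$&$0.4950$&$0.3755$&$0.759$\\
$30$&$1.617$&$0.4995$&$0.3772$&$0.755$\\
$\infty$&$1.618$&$0.5000$&$0.3774$&$0.755$\\
\hline
\end{tabular}
\end{table}

It is observed in \cite{source} that ten samples per state variable bring the learned attack close to the Gaussian optimum. For $\beta=10$, Corollary \ref{cor:learn} bounds the asymptotic cost per state by $0.404$ nats, of which $0.026$ is due to learning. At high SNR, this is well below the $0.5$ nats paid by an attacker with perfect knowledge of Gaussian states. The effect of tails that are invisible in the training data, $0.123$ nats per state, is almost five times the learning loss.

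These values are limits. The error terms in our bounds are too large to make them guarantees for systems as small as the IEEE test systems. They also concern the cost (\ref{eq:opt}), and a lower cost does not by itself mean that an attack is undetectable.

\section{Conclusion}\label{sec:con}

We have determined how far the optimal data integrity cost can fall below its Gaussian value in three settings. For log-concave states whose training data look Gaussian, the least cost is $\sum_i\Phi(\lambda_i)+o(n)$ at every SNR. In the noiseless limit, it is $n\Phi_\infty+o(n)$ over all log-concave states and $\log(\frac{e\log2}2n)+o(1)$ over all states with a density. A cost that is linear in the number of states is therefore a consequence of assumptions on the tails, and it cannot be inferred from second order statistics alone. At finite SNR, the least cost over log-concave states that are far from Gaussian is determined here only up to a universal factor, and its exact value remains open.

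\end{document}
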